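# Linear up to Mirrors: Exact Identifiability of Nonlinear ICA with Gaussian Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $n$ nonlinearly mixed Gaussian variables, observed in several environments, can be unmixed into independent components, and in how many ways. Competing models may have any smooth mixing and non-Gaussian sources. We assume only that the score differences between environments span $\mathbb R^n$ at one point. This takes $n+1$ environments, in place of the $2n+1$ of the usual variability assumption, and no genericity is required. First, we use the Ax–Schanuel theorem to show that the Jacobian of an unmixing cannot cancel dependence in the Gaussian exponents. Second, we show that a nonlinear unmixing exists if and only if a linear one does. Finally, we list all unmixings. If the linear one is unique, there are exactly $2^c$, where $c\le n/3$ counts certain rational symmetries of the environments, which we call mirrors. Mirrors do occur, and simple rank conditions exclude them.

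## 1 Introduction

In linear source separation, changes of distribution across environments can take the place of non-Gaussianity. The exact condition is classical: linearly mixed Gaussian sources are identifiable if and only if no two of their variances change proportionally (Matsuoka et al., 1995; Pham and Cardoso, 2001). Changing environments also underlie much of nonlinear independent component analysis (ICA) (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019). There, Gaussian sources with environment-dependent means and variances are the standard prior (Khemakhem et al., 2020; Sorrenson et al., 2020).

To our knowledge, no exact nonlinear condition is known, even for this prior. The general guarantees rest on a sufficient condition, *variability*, which needs $2n+1$ environments (Hyvärinen et al., 2019; Kong et al., 2022). From a first-order rank condition on $n+1$ environments, Sun et al. (2024) recover only the subspace of the changing variables. This leaves a basic question: **For which means and covariances can nonlinearly mixed Gaussian variables be unmixed, and what are all the solutions?** Our **main result** answers it for every choice of means and covariances satisfying the first-order rank condition. It rests on three contributions.

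The **first contribution** (Section 3) is a separation theorem. Identifiability proofs usually remove the unknown Jacobian by subtracting a reference environment, which discards that environment's equation. For polynomial log-densities, a transcendence argument shows that the discarded equation splits into two.

The **second contribution** (Section 4) concerns existence. Gaussian environments with arbitrary covariances admit nonlinear independent components only if they admit linear ones.

The **third contribution** (Section 5) is the list of all solutions. Linear identifiability does not always imply nonlinear identifiability, and we give a counterexample with three sources. All such failures come from a finite group of rational involutions determined by the means and variances. This yields explicit conditions under which $n+1$ environments identify every source.

Section 6 discusses the case that remains open, and Section 7 reviews related work. Proofs are in the appendices.

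## 2 Preliminaries

**Notation.** We take $n\ge2$ and write $[n]=\{1,\dots,n\}$. Smooth means $C^\infty$, and diffeomorphisms are smooth. The Jacobian matrix of $g$ is $Dg$. For $S\subseteq[n]$, the subvector of $z$ indexed by $S$ is $z_S\in\mathbb R^S$. A *box* is a product of open intervals.

**Gaussian environments.** In environment $u\in\{0,\dots,m\}$ we observe $f(z)$, where $z\sim\mathcal N(\mu_u,K_u^{-1})$. The mixing $f$ is an unknown diffeomorphism from $\mathbb R^n$ onto a manifold $\mathcal X$, shared by all environments. We call $(\mu_u,K_u)_u$ the *design*.

A competing model consists of a diffeomorphism $\tilde f:\mathbb R^n\to\mathcal X$ and of latent laws with independent components, which together give the same observed distributions. It is determined by $h=\tilde f^{-1}\circ f$.

**Definition 1 (Unmixing).** An *unmixing* is a diffeomorphism $h$ of $\mathbb R^n$ such that $h(z)$ has independent components in every environment. Two unmixings are *equivalent* if their outputs differ by a permutation and coordinatewise diffeomorphisms. A design is *identifiable* if it has exactly one unmixing up to equivalence.

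The components of $h(z)$ need not be Gaussian or belong to any parametric family.

**The rank of a design.** Define the energies and their differences by
$$q_u(z)=\tfrac12(z-\mu_u)^\top K_u(z-\mu_u),\qquad Q=(q_0,\dots,q_m),\qquad L=(q_u-q_0)_{u=1}^m .$$
Up to sign, the rows of $DL$ are the score differences between environments.

**Definition 2 (Rank).** The *rank* of a design is $\max_z\operatorname{rank}DL(z)$. The design has *full rank* if this equals $n$.

Since $L$ is polynomial, the maximum is attained on a dense open set. Full rank is possible as soon as there are $n+1$ environments.

**Diagonal designs.** A design is *diagonal* if every $K_u$ is diagonal, so that the sources $z_i$ are independent. In this case
$$Q(z)=\sum_{i=1}^n\ell_i(z_i)+\text{const},\qquad \ell_i(s)=a_is+\tfrac12b_is^2,$$
where $b_i=(K_{u,ii})_u$ and $a_i=(-K_{u,ii}\,\mu_{u,i})_u$ lie in $\mathbb R^{m+1}$. We call $b_i$ the *precision profile* of source $i$.

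Let $V_i=\operatorname{span}(a_i,b_i)$. This is a line if the mean of $z_i$ is the same in all environments, and we then call $i$ a *fixed-mean* source. Otherwise $V_i$ is a plane and $i$ is a *moving-mean* source. We write $V_S=\sum_{i\in S}V_i$ and $Q_S=\sum_{i\in S}\ell_i$.

In this notation, variability asks that all $2n$ vectors $a_i,b_i$ be linearly independent modulo $(1,\dots,1)$.

## 3 Separating the energies from the Jacobian

If $z=g(t)$, then the log-density of $t$ in environment $u$ is $-q_u\circ g+\log|\det Dg|$, up to a constant. Independence makes its mixed derivatives vanish. In principle, the mixed derivatives of the two terms could cancel each other. Under full rank this never happens, and the reason is not specific to quadratic energies.

**Theorem 3 (Separation).** *Let $q_0,\dots,q_m$ be polynomials on $\mathbb R^n$ such that the Jacobian of $L=(q_u-q_0)_u$ has rank $n$ at some point. Let $g$ be a local diffeomorphism from an open subset of $\mathbb R^n$ into $\mathbb R^n$, and let $j\ne l$. If*
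$$\partial_j\partial_l\big(-q_u\circ g+\log|\det Dg|\big)=0\quad\text{for all }u,$$
*then $\partial_j\partial_l(q_u\circ g)=0$ for all $u$, and $\partial_j\partial_l\log|\det Dg|=0$.*

In particular, an unmixing of a full-rank design makes each energy a sum of univariate functions. It also maps Lebesgue measure to a product measure, so Lebesgue measure acts as one additional environment.

The proof evaluates the hypothesis on an $N\times N$ grid. The energies and Jacobian determinants on the grid are algebraic in $O(N)$ parameters. A cancellation would force $N^2$ linearly independent functions and their exponentials to be algebraic in these parameters, contradicting a theorem of Ax (1971).

## 4 Existence of an unmixing

**Theorem 4 (Existence).** *A full-rank design has an unmixing if and only if it has a linear one, that is, if and only if there is an invertible matrix $M$ with $M^\top K_uM$ diagonal for every $u$.*

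Thus no smooth change of variables removes Gaussian dependence that a linear one cannot remove. If an unmixing exists, a linear change of the latent coordinates makes the design diagonal. It remains to list the unmixings of diagonal designs.

## 5 All unmixings of a design

### 5.1 Blocks and mirrors

In view of Theorem 4, one might expect uniqueness to transfer from the linear problem as well. It does not.

**Example 1.** Consider three sources in four environments.

| $u$ | mean | precisions |
|---|---|---|
| 0 | $(0,0,0)$ | $(1,1,1)$ |
| 1 | $(0,0,0)$ | $(2,2,2)$ |
| 2 | $(0,1,1)$ | $(1,1,1)$ |
| 3 | $(-\tfrac12,0,0)$ | $(1,\tfrac32,\tfrac12)$ |

No two precision profiles are proportional, so the linear problem is identifiable. Put $w=(z_2+z_3)/\sqrt2$ and $y=(z_2-z_3)/\sqrt2$. Modulo constants, the energies and their differences both span the same space as
$$w,\qquad z_1^2+y^2+w^2,\qquad z_1+wy .$$
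The Jacobian determinant of these functions is a nonzero multiple of $wz_1-y$, so the design has full rank.

Now keep $w$ fixed and reflect $(z_1,y)$ in the line spanned by $(1,w)$:
$$(z_1,y)\;\longmapsto\;\frac{2(z_1+wy)}{1+w^2}\,(1,w)-(z_1,y).$$
This is a diffeomorphism of $\mathbb R^3$ that preserves volume and the three functions. It therefore preserves the law of $z$ in every environment, although its first output depends on all three sources.

We now describe such symmetries in general. In a full-rank diagonal design, the columns $\ell_i'(z_i)\in V_i$ of $DQ$ are independent at some point. Hence $\dim V_S\ge|S|$ for every $S$.

**Definition 5 (Block).** A set $S\subseteq[n]$ is *tight* if $\dim V_S=|S|$. A *block* is a minimal nonempty tight set.

If $S$ and $T$ are tight, then $\dim V_{S\cup T}+\dim V_{S\cap T}\le|S|+|T|$, so $S\cap T$ is tight. Distinct blocks are therefore disjoint. The blocks of size one are the fixed-mean sources.

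For a block $T$, the map $Q_T:\mathbb C^T\to V_T\otimes\mathbb C$ has finite generic fibres, whose size is its *degree*. If the degree is two, exchanging the two points of a fibre defines a rational involution $r_T$ with real coefficients.

**Definition 6 (Mirror).** A block $T$ with $|T|\ge2$ is *mirrored* if $Q_T$ has degree two and $r_T$ extends to a smooth map of $\mathbb R^T$ with $\det Dr_T\equiv-1$. We then call $r_T$ a *mirror*, and let it act as the identity on the other coordinates.

The map $r_T$ is obtained by solving a quadratic system whose coefficients come from the design. Example 1 consists of one mirrored block. Mirrors require a coincidence among the variances:

**Proposition 7.** *Suppose that no two precision profiles are proportional. The profiles of a mirrored block are linearly dependent, so there are at most $\lfloor n/3\rfloor$ mirrored blocks. For every $n$, some full-rank design with $n+1$ environments attains this bound.*

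### 5.2 The classification

**Theorem 8 (All unmixings).** *Consider a full-rank diagonal design.*

*(i) If two precision profiles are proportional, there are infinitely many inequivalent unmixings.*

*(ii) Otherwise, let $T_1,\dots,T_c$ be the mirrored blocks. Every unmixing is equivalent to exactly one of the $2^c$ maps*
$$r_{T_1}^{\,e_1}\circ\dots\circ r_{T_c}^{\,e_c},\qquad e\in\{0,1\}^c,$$
*and all of these maps are unmixings.*

In words, a full-rank design is identifiable exactly when the linear problem is identifiable and there is no mirror. For two sources, linear and nonlinear identifiability therefore coincide under full rank. In any dimension, mirrors are often easy to exclude.

**Corollary 9.** *A diagonal design with $n+1$ environments is identifiable in each of the following cases.*

*(a) The matrix $(K_{u,ii}-K_{0,ii})_{u,i\in[n]}$ is invertible. The means are arbitrary.*

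*(b) Environments $1,\dots,n-1$ have the variances of environment $0$ and linearly independent mean shifts. Environment $n$ multiplies the variances by pairwise distinct factors, none equal to $1$.*

In case (b) the variances change only once. Variability then fails however many mean shifts are added.

### 5.3 Designs of lower rank

Full rank is necessary for identifiability, apart from one borderline case.

**Proposition 10.** *Suppose that either the rank is at most $n-2$, or the rank is $n-1$ and some linear combination of the matrices $K_u-K_0$ is positive definite. Then the design has either no unmixing or infinitely many inequivalent ones.*

The positivity condition holds, for instance, if one environment has a strictly larger covariance than another. Combining Theorems 4 and 8 with Proposition 10 gives an exact criterion.

**Corollary 11.** *Consider any design whose rank is not $n-1$, or in which some linear combination of the $K_u-K_0$ is positive definite. It is identifiable if and only if all of the following hold:*

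1. *It has full rank.*
2. *It is diagonal in suitable linear coordinates.*
3. *In these coordinates, no two precision profiles are proportional and no block is mirrored.*

## 6 Discussion

**Does a flexible prior create spurious solutions?** Not in the setting of Theorem 8(ii). Mirrors preserve every latent distribution. Up to permutation and coordinatewise maps, each competing model therefore has the true Gaussian sources. For the same reason, imposing a Gaussian prior or a volume-preserving mixing does not remove a mirror.

**What remains open?** We do not classify designs of rank exactly $n-1$ without a positive definite combination. Some of them are identifiable (Remark 18), so that hypothesis cannot be dropped from Proposition 10. Our results also assume smooth noiseless mixing and exact equality of distributions. They give no finite-sample rates.

## 7 Related work and future directions

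**Nonlinear ICA with environments.** Hyvärinen et al. (2019) and Kong et al. (2022) allow arbitrary source densities and assume variability. Khemakhem et al. (2020) and Sorrenson et al. (2020) compare exponential-family models, and need $2n+1$ environments when Gaussian means and variances both change. For one-parameter families, such as zero-mean Gaussians, $n+1$ environments were known to suffice among competitors of the same form (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). Corollary 9(a) allows arbitrary means and arbitrary competitors. Fewer environments also suffice under single-node interventions (Liang et al., 2023) or triangular mixing (Montagna and Locatello, 2026).

**Dependent latent variables.** Zhang et al. (2024) show that causally related variables admit no independent components, given $2n+|\mathcal M|+1$ sufficiently different environments, where $|\mathcal M|$ counts the edges of the Markov network. For Gaussian variables, Theorem 4 gives an exact condition from $n+1$ environments.

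**Techniques.** Subtracting a reference environment is standard (Hyvärinen et al., 2019; Khemakhem et al., 2020). Buchholz et al. (2023) use the geometry of quadratic log-ratios to compare two Gaussian models under interventions. Montagna (2026) uses Hessians of log-ratios at critical points to recover causal graphs. Writing one map in two ways as a sum of curves is the subject of the Lie–Wirtinger theory of translation manifolds (see Little, 1983), where comparing points with a common tangent hyperplane is classical. Proposition 10 adapts the known measure-preserving constructions (Hyvärinen and Pajunen, 1999; Buchholz et al., 2022; Liang et al., 2023).

**Future directions.** Theorem 3 applies to all polynomial energies and to a single conditional independence. It may therefore help to obtain exact results for higher-order exponential families and for latent graphical models.

# Appendices

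## A Proof of Section 3

We use two published facts.

**Ax–Schanuel** (Ax, 1971). Let $d_1,\dots,d_r$ be real formal power series in finitely many variables, without constant terms and linearly independent over $\mathbb Q$. Then $\mathbb R(d_1,\dots,d_r,e^{d_1},\dots,e^{d_r})$ has transcendence degree at least $r$ over $\mathbb R$.

**Jacobian criterion** (Lang, 2002, Ch. VIII, §5). Suppose that a point with coordinates in an extension of a field $\mathbb F$ solves $n$ polynomial equations in $n$ unknowns over $\mathbb F$, and that their Jacobian determinant is nonzero there. Then its coordinates are algebraic over $\mathbb F$.

**Proof of Theorem 3.** Take $j=1$ and $l=2$. Subtracting the equation for $u=0$ gives $\partial_1\partial_2(L\circ g)=0$. It thus suffices to show that $F=q_0\circ g$ satisfies $\partial_1\partial_2F=0$.

Keep $n$ components of $L$ such that $\det DL\not\equiv0$. The points $t$ with $\det DL(g(t))\neq0$ are dense, so by continuity it suffices to treat one such point. Translate it to $0$, and put $\Lambda=L\circ g$ and $J=\det Dg$.

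**Step 1: A grid of power series.** Fix $N$, take indeterminates $x_1,\dots,x_N,y_1,\dots,y_N$, and set $x_0=y_0=0$. For a function $G$ smooth near $0$ and for $0\le i,k\le N$, let $G_{ik}$ be the Taylor series of $G(x_i,y_k,0,\dots,0)$. The map $G\mapsto G_{ik}$ is a ring homomorphism into $\mathbb R[[x,y]]$. If $\partial_1\partial_2G=0$ near $0$, then
$$G_{ik}=G_{i0}+G_{0k}-G_{00}.\tag{1}$$
This applies to every entry of $\Lambda$ and of $D\Lambda$.

Inside the fraction field of $\mathbb R[[x,y]]$, let $\mathbb F$ be the field generated over $\mathbb R$ by the entries of all $\Lambda_{ik}$ and $(D\Lambda)_{ik}$. By (1), its transcendence degree is at most $2N(n+n^2)$.

**Step 2: The grid values are algebraic over $\mathbb F$.** We have $L(g_{ik})=\Lambda_{ik}$, and $\det DL(g_{ik})$ has a nonzero constant term. By the Jacobian criterion, the entries of $g_{ik}$ are algebraic over $\mathbb F$. The same then holds for
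$$F_{ik}=q_0(g_{ik})\qquad\text{and}\qquad J_{ik}=\det(D\Lambda)_{ik}\,/\det DL(g_{ik}).$$

**Step 3: Counting.** For $1\le i,k\le N$, let $d_{ik}=F_{ik}-F_{i0}-F_{0k}+F_{00}$. Applying (1) to $F-\log|J|$ gives
$$e^{d_{ik}}=\frac{J_{ik}J_{00}}{J_{i0}J_{0k}}.$$
So all $d_{ik}$ and $e^{d_{ik}}$ are algebraic over $\mathbb F$.

Suppose that $c=\partial_1\partial_2F(0)\ne0$. Then $d_{ik}=c\,x_iy_k+(\text{terms of higher degree})$, so these $N^2$ series are linearly independent. Ax–Schanuel gives $N^2\le2N(n+n^2)$, which is false for large $N$. ∎

## B Proofs of Section 4

Let $h$ be an unmixing of a full-rank design, and let $g=h^{-1}$. In each environment, the density of $t=h(z)$ is smooth, positive and a product of univariate factors. By Theorem 3, both $Q\circ g$ and $\log|\det Dg|$ are sums of univariate functions.

Replace each $t_j$ by a primitive of the corresponding factor of $|\det Dg|$. Then $h$ is a diffeomorphism onto a box $I_1\times\dots\times I_n$, and
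$$Q(g(t))=\sum_{j=1}^n\gamma_j(t_j),\qquad|\det Dg|=1,\tag{2}$$
for smooth curves $\gamma_j:I_j\to\mathbb R^{m+1}$.

For $\theta\in\mathbb R^{m+1}$, put $K_\theta=\sum_u\theta_uK_u$. The set $U=\{\theta:\det K_\theta\ne0\}$ is open and dense. For $\theta\in U$, the quadratic $\theta\cdot Q$ has exactly one critical point $z(\theta)$, with Hessian $K_\theta$.

By (2), the critical set in the coordinates $t$ is the product of the critical sets of the functions $\theta\cdot\gamma_j$. Hence **each $\theta\cdot\gamma_j$ has exactly one critical point $t_j(\theta)$, which is nondegenerate**, and $t(\theta)=h(z(\theta))$.

**Lemma 12 (Shape of the curves).** *For each $j$ there is a vector $\beta_j$ such that $\theta\cdot\gamma_j''(t_j(\theta))$ has the sign of $\theta\cdot\beta_j$ for all $\theta\in U$, and one of the following holds.*

*(A) $\gamma_j=\beta_j\varphi+\mathrm{const}$, where the only critical point of $\varphi$ is a nondegenerate minimum.*

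*(B) $\gamma_j'$ never vanishes and spans a plane $W_j\ni\beta_j$. Complete $\beta_j$ to any basis $(\alpha,\beta_j)$ of $W_j$, and write $\gamma_j=\alpha Y+\beta_jZ+\mathrm{const}$. Then $I_j^\circ=\{Y'\ne0\}$ is an interval, and the slope $\kappa=Z'/Y'$ maps it onto $\mathbb R$ and is weakly monotone. The point $t_j(\theta)$ is the only point of $I_j^\circ$ with slope $-\theta\cdot\alpha/\theta\cdot\beta_j$.*

*Proof.* We drop the index $j$. Suppose that three values of $\gamma'$ were linearly independent. Then an open set of $\theta$ would give $\theta\cdot\gamma'$ the signs $+,-,+$ at three successive points, and some $\theta\in U$ would give two critical points. So $W=\operatorname{span}\gamma'$ has dimension one or two. Dimension one gives (A), after choosing the sign of $\beta$.

Let $\dim W=2$. Call a direction $w$ *exceptional* if $w^\perp\cap U=\emptyset$. There are at most $n$ such directions, because $\det K_\theta$ is a nonzero polynomial of degree $n$.

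Suppose that $\gamma'(t_0)=0$. Then $t_0$ is the only critical point for every $\theta\in U$. For $t\ne t_0$, the vector $\gamma'(t)$ is therefore nonzero with exceptional direction. By continuity this direction is constant on each side of $t_0$, and it equals the direction of $\gamma''(t_0)\neq0$. This contradicts $\dim W=2$, so $\gamma'$ never vanishes.

Each non-exceptional direction in $W$ is annihilated by some $\theta\in U$. This $\theta$ does not vanish on $W$, so the direction is taken by $\gamma'$ exactly once. A continuous angle function of $\gamma'$ thus takes all but finitely many values modulo $\pi$ exactly once. It must be weakly monotone, and its range must be an interval of length $\pi$.

The two endpoints of the range represent one direction $\beta$. This direction is taken either never or on a whole interval, so it is exceptional. The points with any other direction form the interval $I^\circ$, and the claims about $\kappa$ follow.

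Finally, $\theta\cdot\gamma''=Y'\kappa'\;\theta\cdot\beta$ at $t(\theta)$. The product $Y'\kappa'$ does not change sign on $I^\circ$, and we choose the sign of $\beta$ to make it nonnegative. ∎

**Proof of Theorem 4.** A linear unmixing is an unmixing. Conversely, suppose that an unmixing exists. For $\theta\in U$, the matrix $K_\theta$ is congruent to $\operatorname{diag}(\theta\cdot\gamma_j''(t_j(\theta)))$. By Lemma 12, it has exactly $\#\{j:\theta\cdot\beta_j<0\}$ negative eigenvalues.

Taking $\theta=(1,0,\dots,0)$ shows that $\beta_{j,0}>0$, and we rescale so that $\beta_{j,0}=1$. For arbitrary $\theta$, the vector $\theta-(\lambda,0,\dots,0)$ lies in $U$ for all but finitely many $\lambda$. For these $\lambda$, the matrix $K_0^{-1/2}K_\theta K_0^{-1/2}$ has exactly $\#\{j:\theta\cdot\beta_j<\lambda\}$ eigenvalues below $\lambda$. Therefore
$$\text{the eigenvalues of }K_0^{-1/2}K_\theta K_0^{-1/2}\text{ are }\theta\cdot\beta_1,\dots,\theta\cdot\beta_n,\quad\text{for every }\theta.\tag{3}$$

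Motzkin and Taussky (1952) proved that two Hermitian matrices $A,B$ commute if the eigenvalues of $xA+yB$ are linear forms in $(x,y)$. So the symmetric matrices $K_0^{-1/2}K_uK_0^{-1/2}$ commute. If $O$ is an orthogonal matrix diagonalizing all of them, take $M=K_0^{-1/2}O$. ∎

## C Proofs of Section 5

In Sections C.1–C.3, the design is diagonal, has full rank, and has pairwise non-proportional precision profiles. Then $U=\{\theta:\theta\cdot b_i\neq0\text{ for all }i\}$, and the coordinates of $z(\theta)$ are
$$\sigma_i(\theta)=-\frac{\theta\cdot a_i}{\theta\cdot b_i}.$$
For a fixed-mean source, $\sigma_i$ is constant and equal to its mean.

### C.1 Symmetries of the energies

A *symmetry* of $Q_S$ is a diffeomorphism $h$ of $\mathbb R^S$ with $Q_S\circ h=Q_S$. The next four lemmas use full rank only through the injectivity of $DQ$ on a dense set. They therefore also apply with any $Q_S$ in place of $Q$.

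**Lemma 13 (Slices).** *Let $T$ be tight, let $R=[n]\setminus T$, and let $P$ be the projection modulo $V_T$. Let $g$ be a diffeomorphism from a box onto $\mathbb R^n$ such that $PQ\circ g$ does not depend on $t_T$. Then $g$ maps each slice $\{t_R=\mathrm{const}\}$ onto a slice $\{z_R=\mathrm{const}\}$.*

*Proof.* Where $DQ$ is injective, its columns indexed by $T$ span $V_T$, so $\ker(P\,DQ)=\mathbb R^T$. Hence $Dg$ preserves $\mathbb R^T$ on a dense set, and so everywhere. Its inverse then preserves $\mathbb R^T$ too. Since slices are connected, both $g$ and $g^{-1}$ map slices into slices. ∎

**Lemma 14 (Critical points).** *If a diffeomorphism $h$ of $\mathbb R^n$ satisfies $Q\circ h=Q+c$, then $c=0$. Moreover, for $\theta\in U$, the map $h$ fixes $z(\theta)$ and its derivative there preserves the form $K_\theta$. In particular, $|\det Dh(z(\theta))|=1$.*

*Proof.* The map $h$ must fix the unique critical point of $\theta\cdot Q$. Evaluating there gives $\theta\cdot c=0$ for all $\theta\in U$, so $c=0$. Comparing Hessians gives the rest. ∎

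The equation $Q(z')=Q(z)$ is linear in the variables $k_i=z_i'-z_i$ and $\omega_i=(z_i'^2-z_i^2)/2$. Define
$$N_S=\Big\{(k,\omega)\in\mathbb R^S\times\mathbb R^S:\ \sum_{i\in S}(k_ia_i+\omega_ib_i)=0\Big\}.$$
Then $\dim N_S=2|S|-\dim V_S\le|S|$, with equality exactly when $S$ is tight. If $Q(z')=Q(z)$ and the two points differ exactly on $S$, then $(k_S,\omega_S)\in N_S$ and
$$z_i=\frac{\omega_i}{k_i}-\frac{k_i}2,\qquad z_i'=\frac{\omega_i}{k_i}+\frac{k_i}2\qquad(i\in S).\tag{4}$$

**Lemma 15 (Splitting).** *Every symmetry $h$ of $Q$ is real analytic, and the set $\{i:h_i\not\equiv z_i\}$ is tight. Moreover, $h$ acts on each block $T$ by a symmetry of $Q_T$, and it fixes all coordinates outside the blocks.*

*Proof.* Since $DQ$ has rank $n$ somewhere, each $z_i$ is algebraic over $\mathbb R(q_0,\dots,q_m)$. Choose a polynomial $\Pi$ with $\Pi(Q(z),z_i)\equiv0$ and $\Pi(Q(z),s)\not\equiv0$. Then $\Pi(Q(z),h_i(z))\equiv0$. A continuous solution of a nonzero polynomial equation is semialgebraic, and smooth semialgebraic functions are analytic (Bochnak et al., 1998, §8.1). So $h$ is analytic.

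Let $S=\{i:h_i\not\equiv z_i\}$. By analyticity, $z$ and $z'=h(z)$ differ exactly on $S$ throughout some open set. Fix the coordinates outside $S$. By (4), the map $z_S\mapsto(k_S,\omega_S)\in N_S$ has a smooth left inverse. Thus $\dim N_S\ge|S|$, so $S$ is tight, and the image of this map is open in $N_S$.

Let $T$ be a block with complement $R$. By Lemma 13, $h_R$ depends only on $z_R$, and $h_T(\cdot,z_R)$ is a diffeomorphism of $\mathbb R^T$. This diffeomorphism changes $Q_T$ by a constant, which is zero by Lemma 14. So $Q_T(h_T(z))=Q_T(z_T)$. Differentiating in $z_R$ and using the injectivity of $DQ_T$ on a dense set shows that $h_T$ depends only on $z_T$.

Hence $h$ is the product of a symmetry of $Q_T$ and a symmetry of $Q_R$. After all blocks are split off, no nonempty tight set remains, so the remaining factor is the identity. ∎

**Lemma 16 (Mirrors).** *Let $T$ be a block with $|T|\ge2$, and let $h\neq\mathrm{id}$ be a symmetry of $Q_T$ with $|\det Dh|\equiv1$. Then $T$ is mirrored and $h=r_T$.*

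*Proof.* **Step 1: $h$ fixes a piece of hypersurface.** Put $v_i(\theta)=a_i+\sigma_i(\theta)b_i$ for $i\in T$. These vectors lie in the proper subspace $V_T\cap\theta^\perp$ of $V_T$, so they are dependent. Work on an open subset of $U$ where every subfamily has constant rank. Let $S\subseteq T$ index a minimal dependent subfamily, with a smooth relation $\sum_{i\in S}k_i(\theta)v_i(\theta)=0$ in which no $k_i$ vanishes.

Differentiating $\theta\cdot v_i(\theta)=0$ gives $d\sigma_i=-(v_i\cdot d\theta)/(\theta\cdot b_i)$. So $\theta\mapsto\sigma_S(\theta)$ has rank $|S|-1$. It follows that
$$(\theta,\lambda)\mapsto(\lambda k_i,\ \lambda k_i\sigma_i)_{i\in S}\in N_S$$
has rank at least $|S|$ for $\lambda\neq0$. Thus $S$ is tight, and $S=T$. The points $\sigma_T(\theta)$ therefore fill a piece of hypersurface, which $h$ fixes by Lemma 14.

**Step 2: $\det Dh\equiv-1$.** At such a point, $Dh$ fixes a hyperplane pointwise and preserves a nondegenerate symmetric form. So it is either the identity or a reflection.

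Suppose that it is the identity. Then $\bar z=(z+h(z))/2$ is a local diffeomorphism near this point. Since $Q_T$ is quadratic,
$$DQ_T(\bar z)\,(h(z)-z)=Q_T(h(z))-Q_T(z)=0 .$$
As $DQ_T$ is injective on a dense set, $h$ is the identity near this point, and hence everywhere by analyticity. This is excluded. So $Dh$ is a reflection there, and $\det Dh\equiv-1$ by continuity.

**Step 3: The degree is two.** Let $\Delta=\det DQ_T$, computed in a basis of $V_T$. The chain rule gives $\Delta(h(z))=-\Delta(z)$. By the proof of Lemma 15, the pairs $(z,h(z))$ cover an open subset of $N_T$. Through (4), the equation $\Delta(z')=-\Delta(z)$ is therefore a rational identity on $N_T$. It holds for all complex $z,z'$ that have the same image under $Q_T$ and differ in every coordinate.

For nonempty $S\subsetneq T$ we have $\dim N_S<|S|$. By (4), the points $z$ that have a partner differing from them exactly on $S$ lie in a proper algebraic subset of $\mathbb C^T$. So in a generic fibre, any two points differ in every coordinate and have opposite nonzero values of $\Delta$. Three such points cannot exist.

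Since $h\ne\mathrm{id}$, the degree is exactly two, and $h$ is a smooth extension of $r_T$. ∎

### C.2 A functional equation

Call two distinct moving-mean sources $i,l$ *twins* if $V_i=V_l$. For a moving-mean source $i$, let $E_i$ be the finite set of $s$ for which $a_i+sb_i$ is proportional to some $b_l$. Then $\sigma_i(U)=\mathbb R\setminus E_i$.

**Lemma 17.** *For each moving-mean source $i$, let $\delta_i$ be a continuous vector-valued function on $\mathbb R\setminus E_i$ with finite one-sided limits at $E_i$. Suppose that $\sum_i\delta_i(\sigma_i(\theta))$ is constant on $U$. Then each $\delta_i$ has finite limits at $\pm\infty$. If $i$ has no twin, $\delta_i$ is locally constant.*

*Proof.* For any $\theta_0$ and any $\theta_1\in U$, the point $\theta_0+\varepsilon\theta_1$ lies in $U$ for small $\varepsilon>0$. Along this path, each $\sigma_l$ is a ratio of affine functions of $\varepsilon$, and so is monotone or constant.

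First choose $\theta_0$ with $\theta_0\cdot b_i=0$, $\theta_0\cdot a_i\ne0$ and $\theta_0\cdot b_l\neq0$ for $l\ne i$. As $\varepsilon\downarrow0$, the value $\sigma_i$ tends to $+\infty$ or $-\infty$, and replacing $\theta_1$ by $-\theta_1$ gives the other sign. Every other term of the sum converges. This proves the first claim.

If $i$ has no twin, choose $\theta_0\in V_i^\perp$ that annihilates no other plane $V_l$. Then $\sigma_i(\theta_0+\varepsilon\theta_1)=\sigma_i(\theta_1)$. For each other moving-mean source $l$, the value $\sigma_l$ tends to a point of $\mathbb R\cup\{\infty\}$ that does not depend on $\theta_1$. So $\delta_l(\sigma_l)$ tends to one of at most two values. Hence $\delta_i$ takes finitely many values, and by continuity it is locally constant. ∎

### C.3 Proof of Theorem 8(ii)

**Proof sketch.** We compare each curve $\gamma_i$ in (2) with the true curve $\ell_i$ at points with parallel tangents. Lemma 17 shows that the two agree up to translation, except for twins, which we treat using the Jacobian condition in (2). The unmixing is then a symmetry of $Q$, and Section C.1 applies.

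*Proof.* Let $h$ be an unmixing, normalized as in (2). Evaluating (2) at critical points gives
$$\sum_l\gamma_l(t_l(\theta))=\sum_l\ell_l(\sigma_l(\theta))+\text{const}\qquad(\theta\in U).\tag{5}$$

**Step 1: Matching curves with sources.** The eigenvalues in (3) are also the linear forms $\theta\cdot b_i/b_{i,0}$. After permuting the coordinates $t$ and rescaling, we may assume that $\beta_i=b_i$.

Fix $i$. Choose $\theta_0$ with $\theta_0\cdot b_i=0$ and $\theta_0\cdot b_l\ne0$ for $l\ne i$, and put $\theta^\varepsilon=\theta_0+\varepsilon b_i$. We may also require $\theta_0\cdot\alpha\ne0$ for any one vector $\alpha$ that is not proportional to $b_i$.

Suppose that $i$ is a fixed-mean source and that case (B) of Lemma 12 holds. Take $\alpha$ from that case. The point $z(\theta^\varepsilon)$ converges as $\varepsilon\to0$, so $t_i(\theta^\varepsilon)$ converges too. But its slope tends to $+\infty$ for one sign of $\varepsilon$ and to $-\infty$ for the other. These points lie on opposite sides of the interval $\{|\kappa|<1\}$, a contradiction. So fixed-mean sources are in case (A).

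Suppose that $i$ is a moving-mean source, and take $\alpha=a_i$. Then $|\sigma_i(\theta^\varepsilon)|\to\infty$. All terms of (5) with $l\neq i$ stay bounded, because $t_l(\theta^\varepsilon)$ is constant in case (A) and has bounded slope in case (B). Reduce (5) modulo $\operatorname{span}\gamma_i'$, which contains $b_i$. The vector $\sigma_i(\theta^\varepsilon)a_i$ stays bounded in the quotient, so $a_i\in\operatorname{span}\gamma_i'$. Thus case (B) holds with $W_i=V_i$.

**Step 2: Comparing parallel tangents.** For a moving-mean source, write $\gamma_i=a_iY+b_iZ+\text{const}$. For $s\notin E_i$, exactly one point $t\in I_i^\circ$ has slope $s$, and we set
$$\delta_i(s)=\gamma_i(t)-\ell_i(s).$$
Since the slope is monotone and onto $\mathbb R$, the function $\delta_i$ is continuous and has finite one-sided limits at $E_i$. Fixed-mean sources contribute constants to (5), so Lemma 17 applies. Each $\delta_i$ is bounded, and it is locally constant unless $i$ has a twin.

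**Step 3: Twins.** Let $i,l$ be twins. We show that $\delta_l$ is locally constant and that the coordinate $Y$ of $\gamma_l$ is piecewise affine. By symmetry, the same holds for $i$.

The set $T=\{i,l\}$ is tight, and $\gamma_i',\gamma_l'\in V_T$. By Lemma 13, $g$ restricts to a diffeomorphism from a slice $I_i\times I_l$ onto a slice $\mathbb R^2$. The matrix $Dg$ is block triangular, its other diagonal block is constant on the slice, and $|\det Dg|=1$. So the restriction has constant Jacobian determinant.

Use the basis $(b_i,b_l)$ of $V_T$ and translate $z_i,z_l$. Up to constants, $\ell_i=(z_i^2/2,\ c_1z_i)$ and $\ell_l=(c_2z_l,\ z_l^2/2)$ with $c_1c_2\ne0$. Substitute $z_i=\lambda x$ and $z_l=\lambda^2y/c_2$, where $\lambda^3=c_1c_2^2$, and rescale the two axes of $V_T$. On the slice we obtain
$$\gamma_i(t_i)+\gamma_l(t_l)=\big(\tfrac12x^2+y,\ \tfrac12y^2+x\big)+\text{const},\qquad\det(\gamma_i',\gamma_l')=C\,(xy-1),\tag{6}$$
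with $C\neq0$. In this step, write $\gamma_l=(Y,Z)$ in these coordinates. This rescales $Y$ and changes slopes by an affine map.

For $\varepsilon\ne0$, the function $\varepsilon(\frac12x^2+y)-(\frac12y^2+x)$ has the single critical point $(1/\varepsilon,\varepsilon)$. Let $(t_i^\varepsilon,t^\varepsilon)$ be its preimage. Then $\gamma_i'(t_i^\varepsilon)=CB_\varepsilon(1/\varepsilon,1)$ for a scalar $B_\varepsilon$, and $t^\varepsilon$ is the only point of $\gamma_l$ with slope $\varepsilon$.

Let $H\subset I_l^\circ$ be the interval of positive slopes. As $\varepsilon\downarrow0$, the point $t^\varepsilon$ tends to an endpoint $t^0\in I_l^\circ$ of $H$. Translate $\gamma_l$ so that $Y(t^0)=Z(t^0)=0$. Then
$$Y(t^\varepsilon)=o(1),\qquad|Z(t^\varepsilon)|\le\varepsilon|Y(t^\varepsilon)|=o(\varepsilon),$$
and neither $Z'$ nor $Z$ vanishes on $H$.

For $t\in H$, let $(x,y)$ be the image of $(t_i^\varepsilon,t)$, and put $\xi=x-1/\varepsilon$. Subtracting the first equation of (6) at $t^\varepsilon$ from the same equation at $t$ gives
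$$\xi/\varepsilon+\tfrac12\xi^2+y=Y(t)+o(1),\qquad\tfrac12y^2+\xi=Z(t)+o(\varepsilon),$$
where the error terms do not depend on $t$.

Fix $t$ and move along the segment from $t^\varepsilon$, where $\xi=0$, to $t$. As long as $|\xi|\le1$, the second equation bounds $y$, and the first then gives $\xi=O(\varepsilon)$. By continuity, $\xi=O(\varepsilon)$ on the whole segment for small $\varepsilon$. Consequently,
$$\xi=\varepsilon(Y-y)+o(\varepsilon),\qquad y^2=2Z-2\varepsilon(Y-y)+o(\varepsilon),$$
locally uniformly on $H$. In particular, $Z>0$ on $H$.

Pass to a sequence $\varepsilon\downarrow0$ along which $y$ has a fixed sign at one point of $H$. Then $y\to\tau$ on all of $H$, where $\tau=\pm\sqrt{2Z}$ with that sign. More precisely, $y=\tau-\varepsilon(Y-\tau)/\tau+o(\varepsilon)$, and so
$$xy-1=\tau/\varepsilon-Y/\tau+o(1).$$
The second equation of (6) now reads
$$B_\varepsilon\,(Z'-\varepsilon Y')=\tau-\varepsilon Y/\tau+o(\varepsilon)\qquad\text{for every }t\in H.$$

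Since $Z'=\tau\tau'\neq0$, the leading order gives $B_\varepsilon\to1/\tau'(t)$. So $\tau'$ is a constant $1/B$. The next order gives
$$\frac{B_\varepsilon-B}{\varepsilon}\cdot\frac{\tau}{B}\ \longrightarrow\ \frac{dY}{d\tau}-\frac Y\tau .$$
The first factor does not depend on $t$. Hence $dY/d\tau-Y/\tau=c'\tau$ for a constant $c'$, and $Y=c\tau+c'\tau^2$ for a constant $c$.

By Step 2, $\delta_l$ is bounded. So $Y-s$ and $Z-s^2/2$ stay bounded as the slope $s$ tends to $\infty$. It follows that $|\tau|\to\infty$ while $Y-|\tau|$ stays bounded, which forces $Y=|\tau|$. On $H$, we therefore have $Z=Y^2/2$, and $Y$ is affine in $t$. The same computation with $\varepsilon\uparrow0$ applies to the negative slopes, where it gives $Y=-|\tau|$. This proves the claim.

**Step 4: The curves are the true ones.** Let $i$ be a moving-mean source, with $Y,Z,\kappa$ as in Step 2. Where $\kappa\notin E_i$, local constancy of $\delta_i$ gives $d\kappa/dY=1$. In the interior of $\{\kappa\in E_i\}$ we have $d\kappa/dY=0$. Together these sets are dense in $I_i^\circ$, and $d\kappa/dY$ is continuous, so $d\kappa/dY\equiv1$.

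Thus $Y$ maps $I_i^\circ$ onto $\mathbb R$, which forces $I_i^\circ=I_i$. We obtain $\gamma_i=\ell_i\circ\psi_i+\text{const}$, where $\psi_i=\kappa$ is a diffeomorphism from $I_i$ onto $\mathbb R$. If $i$ has a twin, then $\psi_i$ is smooth and piecewise affine, hence affine.

Let $i$ be a fixed-mean source with mean $\bar\mu_i$, so that $\gamma_i=b_i\varphi+\text{const}$. Since $q_0$ is proper, $\varphi$ tends to $\infty$ at both ends of $I_i$. Its only critical point is a nondegenerate minimum. Taking a signed square root gives $\varphi-\min\varphi=\frac12(\psi_i-\bar\mu_i)^2$ for a diffeomorphism $\psi_i:I_i\to\mathbb R$. Again $\gamma_i=\ell_i\circ\psi_i+\text{const}$.

**Step 5: From curves to mirrors.** Replace each $h_i$ by $\psi_i\circ h_i$. The new $h$ is a diffeomorphism of $\mathbb R^n$ equivalent to the original unmixing. By Step 4 and Lemma 14, it is a symmetry of $Q$. By (2),
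$$|\det Dh(z)|=\prod_iw_i(h_i(z))\tag{7}$$
for smooth positive functions $w_i$, which are constant for twins. Lemma 14 gives $\sum_i\log w_i(\sigma_i(\theta))=0$ on $U$. By Lemma 17 and continuity, $w_i$ is constant for every moving-mean source.

By Lemma 15, $h$ is a product of symmetries $h_T$ of the blocks. On a block of size one, $h_i$ is $z_i$ or $2\bar\mu_i-z_i$. Up to equivalence we may assume that it is $z_i$.

Larger blocks contain only moving-mean sources. So the left side of (7) depends only on moving-mean coordinates, while the right side depends only on fixed-mean ones. Both sides are therefore constant. Since the blocks are disjoint, each $|\det Dh_T|$ is constant, and it equals $1$ by Lemma 14. By Lemma 16, $h$ is a product of mirrors.

**Step 6: Products of mirrors are inequivalent unmixings.** A mirror is a smooth involution that preserves $Q$ and volume. It thus preserves the law of $z$ in every environment, and every product of mirrors is an unmixing.

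These products form a group. It remains to show that a product $h$ of the form $h_i(z)=\phi_i(z_{\pi(i)})$, with $\pi$ a permutation, is the identity. It fixes the fixed-mean coordinates by definition. For any other $i$, the identity $Q\circ h=Q$ gives $\ell_i\circ\phi_i=\ell_{\pi(i)}+\text{const}$. Translates of a parabola have parallel axes, so $b_i$ and $b_{\pi(i)}$ are proportional and $\pi(i)=i$. As $a_i,b_i$ are independent, both $\phi_i(s)-s$ and $\phi_i(s)^2-s^2$ are constant. Hence $\phi_i(s)=s$. ∎

### C.4 The remaining statements

**Proof of Theorem 8(i).** Suppose that $b_i$ and $b_l$ are proportional. After rescaling $z_i$ and $z_l$, the covariance of $(z_i,z_l)$ is a multiple of the identity in every environment. Rotations of this plane by angles in $[0,\pi/2)$ are then pairwise inequivalent unmixings. ∎

**Proof of Proposition 7.** Suppose that the profiles of a block $T$ with $|T|\ge2$ are independent. They form a basis of $V_T$, in which the components of $Q_T$ are $z_i^2/2$ plus linear terms. The equations of a fibre have no solution at infinity, so Bézout's theorem gives degree $2^{|T|}>2$. A mirrored block thus has dependent profiles, and hence at least three elements. Since blocks are disjoint, the bound follows.

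To attain it, start from $\mathcal N(0,I)$ and form $\lfloor n/3\rfloor$ disjoint triples of sources. For each triple, add environments 1–3 of Example 1, acting on that triple only. For each remaining source, add one environment that changes only its variance. This design has $n+1$ environments, full rank and pairwise non-proportional profiles, and every triple is a mirrored block. ∎

**Proof of Corollary 9.** (a) The coefficient of $z_1\cdots z_n$ in $\det DL$ is the determinant of the given matrix, so the design has full rank. The profiles are linearly independent, so Proposition 7 excludes mirrors.

(b) The first $n-1$ rows of $DL$ are constant and independent, and the last row takes every value in $\mathbb R^n$. So the design has full rank. Its profiles are pairwise non-proportional because the factors are distinct.

For $|S|\ge2$, the number $\dim V_S$ is the dimension of the span of the components of $Q_S$. This span contains at least $|S|-1$ independent linear forms, coming from the mean shifts. It also contains two polynomials with independent quadratic parts. So $\dim V_S\ge|S|+1$, and there is no mirrored block.

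In both cases, Theorem 8(ii) gives identifiability. ∎

**Proof of Proposition 10.** Let $\rho$ be the rank. Number the components of $L$ so that $dL_1,\dots,dL_\rho$ are independent at some point $z^*$.

If $\rho\le n-2$, set
$$\eta=d\chi\wedge dL_1\wedge\dots\wedge dL_\rho\wedge d\lambda_1\wedge\dots\wedge d\lambda_{n-2-\rho},$$
where the linear forms $\lambda_i$ and the smooth compactly supported function $\chi$ are chosen so that $\eta(z^*)\ne0$.

If $\rho=n-1$, let $\theta\cdot L$ have a positive definite quadratic part, and set
$$\eta=\chi(\theta\cdot L)\,dL_1\wedge\dots\wedge dL_{n-1},$$
where $\chi$ is smooth, compactly supported and nonzero at $\theta\cdot L(z^*)$.

In both cases, $\eta$ is a nonzero compactly supported $(n-1)$-form. Any $\rho+1$ of the differentials $dL_u$ are dependent everywhere, so $d\eta=0$ and $dL_u\wedge\eta=0$ for all $u$.

Define a vector field $X$ by $\iota_X(e^{-q_0}dz)=\eta$. Its flow $\Phi_s$ preserves both $e^{-q_0}dz$ and $L$, and hence the law of $z$ in every environment. If $h$ is an unmixing, so is every $h\circ\Phi_s$.

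For small distinct $s,s'$, the map $h\circ\Phi_{s-s'}\circ h^{-1}$ differs from the identity, but agrees with it outside a compact set. Since $n\ge2$, no permutation combined with coordinatewise maps has this property. These unmixings are therefore pairwise inequivalent. ∎

**Remark 18 (An identifiable design of rank $n-1$).** Take two independent zero-mean sources and two environments that differ only in the variance of $z_1$. For any unmixing, the log-ratio of the densities gives $z_1^2=\varphi_1(t_1)+\varphi_2(t_2)$. The image of the line $\{z_1=0\}$ is the product of the sets of minimizers of $\varphi_1$ and $\varphi_2$. It is a closed connected curve without endpoints, so one factor is all of $\mathbb R$. Say that $\varphi_2$ is constant.

Then $z_1$ is a function of $t_1$ alone. For each fixed $z_1$, the map $z_2\mapsto t_2$ is monotone, in a direction that does not depend on $z_1$, and it transports the law of $z_2$ to the law of $t_2$. Such a map is unique, so $t_2$ is a function of $z_2$ alone.
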